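\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Adaptive Tracking of Infinite-Dimensional Linear Systems with a Binary Sensor: Universal Control and an Exact Robustness Criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks which unknown linear systems can track an arbitrary bounded reference when the output is seen only through a noisy binary sensor. We consider scalar unit-delay systems that start at rest, have no process noise, and have transfer function $bB(z)/A(z)$. Here $A$ and $B$ are power series whose coefficients satisfy a weighted summability condition, for which decay of order $i^{-1-\delta}$ suffices. The sensor noise is i.i.d., with finite mean and a known, continuous, strictly increasing distribution function. We construct one randomized controller, using no information about the system, under which the average squared tracking error tends to zero almost surely whenever $AB$ is an outer function and $A,B$ have no common zero on the unit circle. The system may have infinite order, and neither it nor its inverse has to be stable. We also prove that outerness is exact: a system has, for every $\eps>0$, a neighborhood on which one controller keeps the long-run error below $\eps$ if and only if $AB$ is outer. The results concern the capability of feedback; no convergence rate or computational efficiency is claimed.
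\end{abstract}

\section{Introduction}

A binary sensor reports only whether a noisy signal exceeds a threshold. Such sensors are cheap and common, and it is natural to ask how much of adaptive control survives when nothing else is measured.

Identification from binary data has been studied extensively since \cite{wzy}. There are results without persistent excitation \cite{zzg} and, more recently, efficient projection-free algorithms under bounded persistent excitation \cite{lszz}. Adaptive control is less developed. Periodic references were treated for finite-impulse-response systems in \cite{zgz}, and fixed setpoints with matched thresholds in \cite{zhao23}. The closest work is that of Zhang and Guo \cite{zg}. They rewrite a finite-dimensional system as an infinite-impulse-response model, estimate a growing number of its coefficients, and obtain zero average tracking error for every bounded reference. They assume that the system is stable and minimum phase, so that the impulse responses of the system and of its inverse decay exponentially.

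Once the model is infinite-dimensional, one may ask whether the system needs to be rational, stable, or stably invertible at all. This is a question about the capability of feedback in the sense of \cite{xg}. The theory of self-tuning regulators \cite{aw,gc,liu} does not answer it, since it uses finitely many parameters and unquantized outputs. The infinite-order results of \cite{ghh,agg} concern estimation and prediction. The data-rate results of \cite{bl,ne,kprs} concern known finite-dimensional systems.

Two difficulties arise. First, a zero on the unit circle can force the input to grow faster than any polynomial, so a small parameter error need not give a small tracking error. Second, a large error saturates the sensor, and the controller must recover from it although the system has infinitely many states and only polynomially fading memory.

We show that, for systems with polynomially decaying coefficients, the dividing line is the classical notion of an outer function. Under the assumptions of Section~\ref{s2}, a single controller is asymptotically optimal for all coprime outer systems (Theorem~\ref{t1}). Moreover, arbitrarily accurate tracking on a neighborhood of a system is possible exactly when the system is outer (Theorem~\ref{t2}). The main technical tool is a one-bit predictor whose error bound involves no state dimension (Lemma~\ref{lsign}).

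Several ingredients come from earlier work. The role of inner factors as performance limits for known systems goes back to \cite{zf}. Zooming is from \cite{bl} (see also \cite{kprs}), and searching through countably many controllers is from \cite{mar}. Filtering from signs of innovations was studied in \cite{rgr}, and cutting a log-concave distribution by half-spaces is familiar from \cite{bv}. Our forecaster uses exponential weights \cite{cl} with a Gaussian comparison measure, as in \cite{kn}. Lemma~\ref{lremez} is an inequality of Tur\'an--Nazarov type \cite{naz}, and the converse contains a volume argument of data-rate type \cite{ne}.

Section~\ref{s2} formulates the problem. Section~\ref{s3} states the theorems and constructs the controller, and Section~\ref{s4} gives the proofs. Examples and concluding remarks follow. The Appendix states the standard results that we use.

\subsubsection*{Notations}
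A real power series $P(z)=\sum_{i\ge0}p_iz^i$ acts on sequences by $(Px)_k=\sum_ip_ix_{k-i}$. It is \emph{monic} if $p_0=1$. We write $|P|_1$ and $|P|_2$ for the $\ell^1$ and $\ell^2$ norms of its coefficients. For $\alpha>0$, $\mathcal D_\alpha$ is the space with norm
\[
\|P\|_\alpha^2=\sum_{i\ge0}(1+i)^{1+\alpha}p_i^2,
\]
and $\mathcal P_\alpha$ is the set of pairs of monic elements of $\mathcal D_\alpha$. The symbol $\int_{\mathbb T}$ denotes the mean over the unit circle, and $I(\cdot)$ is the indicator function.

\section{Problem formulation}\label{s2}

Consider the system
\begin{equation}\label{sys}
A(z)y_k=bB(z)u_k,\qquad s_k=I(y_k+w_k>c_k),
\end{equation}
for $k\ge0$, with $y_k=u_k=0$ for $k<0$. The input $u_k$ is chosen before $s_k$ is observed, so our $u_k$ is the $u_{k-1}$ of \cite{zg}. A \emph{controller} computes $u_k$ from $s_0,\dots,s_{k-1}$, the references $y_0^*,\dots,y_k^*$, the thresholds $c_0,\dots,c_k$, and its own random numbers. The performance index is
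\[
J_n=\frac1n\sum_{k=0}^{n-1}(y_k-y_k^*)^2 .
\]
Let $\{\mathcal F_k\}$ be a filtration to which all signals and random numbers are adapted.

\begin{assumption}\label{a1}
$b\ne0$, and $(A,B)\in\mathcal P_\alpha$ for some $\alpha>0$.
\end{assumption}

\begin{assumption}\label{a2}
$y_k^*$ and $c_k$ are $\mathcal F_{k-1}$-measurable and bounded in modulus by a known constant $\bar c>0$.
\end{assumption}

\begin{assumption}\label{a3}
The $w_k$ have a common known distribution function $F$, which is continuous and strictly increasing, and $\E|w_k|<\infty$. The noise $w_k$, the random numbers drawn at step $k$, and $\mathcal F_{k-1}$ are independent.
\end{assumption}

A monic $P\in\mathcal D_\alpha$ is continuous on the closed unit disc and satisfies $h(P):=\int_{\mathbb T}\log|P|\ge0$. It is called \emph{outer} if $h(P)=0$ \cite{gar}. An outer function has no zero in the open disc, but it may vanish on the circle. For a polynomial, Jensen's formula gives
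\begin{equation}\label{jensen}
h(P)=\sum_{P(z_j)=0,\ |z_j|<1}\log(1/|z_j|).
\end{equation}

\section{Main results}\label{s3}

\subsection{Optimality and its limit}

\begin{theorem}\label{t1}
Under Assumptions \ref{a2} and \ref{a3} there is a controller, depending only on $F$ and $\bar c$, with the following property. For every system satisfying Assumption~\ref{a1} such that $AB$ is outer and $A,B$ have no common zero on the unit circle,
\[
\lim_{n\to\infty}J_n=0\quad a.s.
\]
\end{theorem}

A controller tuned to one known system tracks it exactly. A converse must therefore involve some uncertainty, however small.

\begin{theorem}\label{t2}
Let Assumption \ref{a3} hold, $(A,B)\in\mathcal P_\alpha$ and $b\ne0$. The following are equivalent.
\begin{itemize}
\item[(i)] $AB$ is outer.
\item[(ii)] For every $\eps>0$ there are a controller and a neighborhood of $(A,B,b)$ in $\mathcal P_\alpha\times\mathbb R$ such that $\limsup_nJ_n\le\eps$ a.s.\ for every system in the neighborhood and all signals satisfying Assumption~\ref{a2}.
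\end{itemize}
Moreover, let $c_k=0$ and let $y_k^*=\pm\bar c$ be given by independent fair signs. Fix a controller, $b$, and the degrees of $A$ and $B$. Then $\Prob(J_n\to0)=0$ for Lebesgue almost every pair of monic polynomials whose product is not outer.
\end{theorem}

\begin{remark}
Theorem~\ref{t1} covers all the systems of \cite{zg}. That paper gives a convergence rate and allows time-varying noise laws without a moment condition; we do neither. The last part of Theorem~\ref{t2} shows that, among rational systems, no controller is optimal on a larger class, up to null sets.
\end{remark}

\begin{remark}
The input that tracks exactly is $u^0=(bB)^{-1}Ay^*$, and $u-u^0=(bB)^{-1}A(y-y^*)$. If $B$ has no zero in the closed disc, then $u^0$ is bounded and Theorem~\ref{t1} gives $\sum_{k<n}(u_k-u_k^0)^2=o(n)$. Otherwise $u^0$ itself may be unbounded. No input constraint is imposed in this paper.
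\end{remark}

\subsection{A local adaptive controller}\label{slocal}

Fix $\alpha,\eps\in(0,\frac12]$ and a nominal pair $(A_0,B_0)\in\mathcal P_{2\alpha}$ such that $Q=A_0B_0=\sum_iq_iz^i$ is outer. We design a controller for all $b\in[\eps,1/\eps]$ and all $(A,B)$ in a small closed ball $\mathcal N\subset\mathcal P_\alpha$ centered at $(A_0,B_0)$. Negative $b$ is handled by changing the sign of $u$. The controller may be started after any finite input history, and in its description the starting time is called $0$.

Put $x=y/b$ and $\gamma=\alpha/4$. Let $\omega_i$ be proportional to $(1+i)^{-1-\alpha}$, with $\sum_{i\ge1}\omega_i=1$. Define
\[
X_k(x)^2=\sum_{i\ge1}\omega_ix_{k-i}^2,\qquad
\hat X_k^2=\sum_{i\ge1}\frac{x_{k-i}^2}{(1+i)^{1+\alpha/2}}.
\]
The notation $X_k(\cdot)$ is also used for other sequences.

\subsubsection{Main ideas}
We first turn the uncertain system into the known autoregression $Qx=v$ with a small perturbation. A forecaster then tracks well at most times, provided that the output has bounded power. Rare probes detect large outputs, and a predictor based on signs brings them back. Outerness makes both the forecaster and the predictor work. We now describe these four components.

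\subsubsection{Commands}
For $\theta'=(A',B')$ let $x^{\theta'}=A'^{-1}B'u$, computed from the whole input history. At time $k$, take the first $\theta'$ in a fixed dense sequence of $\mathcal N$ such that
\begin{equation}\label{minen}
X_k(x^{\theta'})\le1+\inf_{\theta\in\mathcal N}X_k(x^\theta).
\end{equation}
To \emph{issue the command} $v_k$ means to apply the unique $u_k$ for which $(Qx^{\theta'})_k=v_k$.

\subsubsection{Sign predictor}
A past $\chi=(\chi_{-1},\chi_{-2},\dots)$ has the free response
\begin{equation}\label{free}
d(\chi)=Q^{-1}f,\qquad f_j=-\sum_{i>j}q_i\chi_{j-i}\quad(j\ge0).
\end{equation}
The predictor produces estimates $\hat d_j$ of $d=d(\chi)$ from the earlier bits $I(d_i>\hat d_i)$, some of which are withheld.

It draws an artificial past $\chi'$ with independent entries $\chi'_{-i}\sim N(0,1/\omega_i)$, and treats $d^+=d+d(\chi')$ as if it had the Gaussian law of $d(\chi')$. At step $j$ it conditions this law on the inequalities observed so far. Let $\mu_j$ be the resulting mean of $d_j^+$, and let $\varsigma_j$ be its standard deviation plus $1/(1+j)$. Put
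\[
\hat d_j^+=\mu_j+\varsigma_j\vartheta_j,\qquad \hat d_j=\hat d_j^+-d_j(\chi'),
\]
where $\vartheta_j$ is drawn from the density $g(t)=\frac14e^{-\sqrt{|t|}}$. The bit $I(d_j>\hat d_j)$ is then an inequality between $d_j^+$ and $\hat d_j^+$. If the observed inequalities have probability zero, put $\hat d_j=0$.

\subsubsection{Forecaster}
An \emph{expert} is a pair $(b',W)$. It predicts that $s_k=1$ with probability
\[
1-F\big(c_k-(Q^{-1}(b'v+W))_k\big),
\]
where $v$ and $W$ start at time $0$. Under the prior, $b'$ is uniform on a finite $\rho$-net of $[\eps,1/\eps]$ and the $W_k$ are independent $N(0,\varsigma^2)$. Let $\hat\psi_k(v)$ be the exponentially weighted forecast of Lemma~\ref{lew} when $v_k=v$. It is a continuous increasing bijection from $\mathbb R$ to $(0,1)$. The weights are updated at every step. The true probability is denoted by $\psi_k(v)$, and the desired one by $\psi_k^*=1-F(c_k-y_k^*)$.

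\subsubsection{Monitor}
Time is divided into \emph{rounds}, and each round into \emph{cells} of $m$ steps. At step $j$ of a round a provisional command is computed. Let $x_j^\circ$ be the value of $x$ that it would produce. With a certain probability a \emph{probe} $\zeta_j\sigma_j$ is then added to the command, where $\zeta_j$ is a fair sign. The probe \emph{fails} if the observed bit differs from $I(\zeta_j>0)$.

In each cell the probing probability is $\pi$ until there have been $\pi\kappa m/20$ failures, and $1/2$ afterwards. An \emph{alarm} is raised at the end of a cell with at least $\kappa m/20$ failures. Algorithm~\ref{alg} combines the four components.

\begin{algorithm}[t]
\caption{Local controller}\label{alg}
Put $\nu_k=1$ for $k<0$. A round starting at time $t$ computes $N=X_t(\nu)\ge1$. It lasts until the first alarm, but at most $T$ steps. Its length is denoted by $\tau$.

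\emph{Recovery round ($N>T^6$).} Put $\sigma_j=4\lambda^4N(1+j)^{-\gamma}$. Start a new sign predictor and feed it the bits $s_{t+j}$ of the unprobed steps. Let $e_j$ be the probe at step $j$ (zero if there is none), and let $a_j=e_j-\lambda^3N\hat d_j$ for $j\ge0$. The provisional command is $(Qa)_j-e_j$, which does not involve $e_j$, clipped to $[-C_2\sigma_j,C_2\sigma_j]$.

\emph{Tracking round ($N\le T^6$).} Put $\sigma_j=\sigma$. The provisional command is the solution $v$ of $\hat\psi_{t+j}(v)=\psi^*_{t+j}$, clipped to $[-T^7,T^7]$. Here clipping raises an alarm after the current step.

\emph{Record.} At the end of the round put
\[
\nu_{t+j}=1+\Omega N(1+j)^{-\gamma},\qquad 0\le j<\tau,
\]
where $\Omega=\lambda^5$ if there was an alarm and $\Omega=1$ otherwise.
\end{algorithm}

\subsubsection{Parameters}
The constants $\kappa,C_1,C_2$ depend only on $Q$ and $\alpha$ and are given in Section~\ref{s4}. Put
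\begin{equation}\label{par}
p=\lceil8/\alpha\rceil,\quad\lambda=e^{2C_1m},\quad T=m\lceil\lambda^{21p/\alpha}\rceil .
\end{equation}
Since $\log T=O(m)$, we can fix $\beta\in(0,\kappa/40]$ such that
\begin{equation}\label{beta}
T^{31p}2^m\beta^{\kappa m/20}\to0\qquad(m\to\infty).
\end{equation}
Call step $k$ \emph{noisy} if $|w_k|\ge\eps\sigma/2-\bar c$. Fix $\sigma\ge2(\bar c+1)/\eps$ so large that this has probability at most $\beta$, and put $\pi=\eps^3/(200\sigma^2)$. Then take $m$ large, $\varsigma$ small, $\rho$ small, and the radius of $\mathcal N$ small, in this order.

\begin{theorem}\label{t3}
Under Assumptions \ref{a2} and \ref{a3}, the parameters can be chosen so that the following holds for some finite function $K(\delta,H)$. If $(A,B)\in\mathcal N$, $b\in[\eps,1/\eps]$ and $\hat X_0\le H$, then with probability at least $1-\delta$, conditionally on the past,
\begin{equation}\label{local}
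\sum_{k=0}^{n-1}(y_k-y_k^*)^2\le\eps n+K(\delta,H)\quad\text{for all }n.
\end{equation}
\end{theorem}

\subsection{The universal controller}\label{suniv}

A \emph{design} is a controller from Theorem~\ref{t3}, with rational $\alpha$, accuracy $\eps\in\{\frac12,\frac13,\dots\}$, and a sign for $b$. By separability there is a countable list of designs such that, for each $\alpha$, $\eps$ and sign, the interiors of their balls contain all pairs in $\mathcal P_{2\alpha}$ with outer product. A design \emph{covers} $(A',B')$ if $(WA',WB')$ is in the interior of its ball for some monic invertible $W\in\mathcal D_\alpha$. The covered pairs form an open subset of $\mathcal P_\alpha$. Theorem~\ref{t3} applies to all of them, since the system depends only on the ratio $B'/A'$.

A \emph{hypothesis} consists of a design, called its default, and an integer $n$. Its class $\mathcal U$ consists of the pairs in the default's ball, shrunk by the factor $1-1/n$, that satisfy
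\[
\|A'\|_{2\alpha},\|B'\|_{2\alpha}\le n,\qquad\min_{|z|\le1}(|A'|+|B'|)\ge1/n .
\]
This class is compact in $\mathcal P_\alpha$. Write $G=B/A=\sum_lG_lz^l$ for the true ratio. The hypothesis is \emph{true} if its sign is that of $b$ and some pair in $\mathcal U$ has ratio $G$. List the hypotheses with nonempty class so that each occurs infinitely often, and begin with the first one and its default. Stage $i\ge1$ starts at time $t_i$ and has three parts.

\emph{(a) Tracking.} Run the current design for $T_i$ steps, with $T_i$ as in \eqref{Ti} below. After that, stop before each further step with probability $1/T_i$. Let $t_i'$ be the stopping time.

\emph{(b) Testing.} Choose $\theta'$ as in \eqref{minen}, with $\mathcal U$ in place of $\mathcal N$. The baseline input is the one that keeps $x^{\theta'}$ at zero from time $t_i'$ on. There is one test $(l,\xi)$ for each $0\le l\le i$ and each $\xi\in\mathbb Z/i$ with $|\xi|\le3+\max_{\mathcal U}|G'_l|$, where $G'=B'/A'$.

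A \emph{trial} of this test draws a fair sign $\zeta$, adds $\zeta a$ to the baseline input, and adds $-\zeta a\xi$ to it $l$ steps later. This changes the output at the later time by $\zeta ab(G_l-\xi)$. The trial votes $\zeta(2s-1)$, where $s$ is the bit at that time. Trials are run one after another. Each test has $n_i$ trials, where $2^{-n_i}$ times the number of tests is at most $2^{-i}$. A unanimous vote is announced as the sign of $b(G_l-\xi)$. Using the hypothesized sign of $b$, it is read as ``$G_l>\xi$'' or ``$G_l<\xi$''.

The amplitudes $a\ge i^2$ of the trials are given by Lemma~\ref{ltest}, together with a number $H_i$. They depend only on $i$ and the hypothesis.

\emph{(c) Updating.} Testing \emph{succeeds} if ``$G_0>0$'' is read and if, for each $1\le l\le i$, both ``$G_l>\hat G_l-2/i$'' and ``$G_l<\hat G_l+2/i$'' are read for some $\hat G_l\in\mathbb Z/i$. In that case put
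\[
\mathcal V_i=\{(A',B')\in\mathcal U:|G_l'-\hat G_l|\le3/i,\ 1\le l\le i\}.
\]
If testing fails or $\mathcal V_i$ is empty, pass to the next hypothesis and its default. Otherwise keep the hypothesis. The \emph{eligible} designs are its default and those among the first $i$ designs that have the same $\alpha$ and sign. Choose an eligible design of smallest $\eps$ that covers all of $\mathcal V_i$.

Finally, let $\bar H_i^2=\max_{\theta\in\mathcal U}\sum_{k<t_i}(x_k^\theta)^2$. We take $T_i$ to be an integer with
\begin{equation}\label{Ti}
\begin{aligned}
2^{-i}T_i\ge{}&1+t_i+\bar H_i^2+K(2^{-i},\bar H_i)\\
&+H_i+\max K(2^{-i-1},H_i).
\end{aligned}
\end{equation}
The first $K$ is that of the current design, and the maximum is over the eligible designs.

\section{Proof of main results}\label{s4}

\subsection{Key lemmas}

In this subsection and the next we use the setting of Section~\ref{slocal}. Constants $c,C>0$ do not depend on $m,\sigma,\pi,\varsigma,\rho$, on the past, or on the system in $\mathcal N$. By the Cauchy--Schwarz inequality,
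\begin{equation}\label{cs}
|(Px)_k-p_0x_k|\le C\|P\|_\alpha X_k(x).
\end{equation}

\begin{lemma}\label{lred}
Given $\rho\in(0,1]$, if $\mathcal N$ is small enough then
\[
(Qx)_k=v_k+\Delta_k,\qquad|\Delta_k|\le\rho(1+X_k(x)),
\]
where $\Delta_k$ does not depend on $v_k$.
\end{lemma}

\begin{proof}
Let $x'=x^{\theta'}$ for the pair chosen at time $k$. Then
\begin{equation}\label{cross}
AB'x=BB'u=A'Bx'.
\end{equation}
Hence $\Delta_k=((Q-AB')x)_k-((Q-A'B)x')_k$. Both filters have zero constant term, and their norms tend to zero with the radius of $\mathcal N$. Apply \eqref{cs}, and note that $X_k(x')\le1+X_k(x)$ by \eqref{minen}.
\end{proof}

For a starting time $t\ge0$ write $\tilde x_j=x_{t+j}I(j\ge0)$. Then
\begin{equation}\label{loc}
(Q\tilde x)_j=v_{t+j}+\Delta_{t+j}+f_j,
\end{equation}
with $f$ as in \eqref{free} for $\chi_{-i}=x_{t-i}$. Since $Q\in\mathcal D_{2\alpha}$,
\begin{equation}\label{tail}
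\sum_{i>j}\frac{q_i^2}{\omega_{i-j}}\le\frac{C}{(1+j)^{\alpha}},\qquad
|f_j|\le\frac{CX_t(x)}{(1+j)^{2\gamma}} .
\end{equation}
Also, if $\hat X_0\le H$, the part of $X_t(x)^2$ due to negative times satisfies
\begin{equation}\label{old}
\sum_{i>t}\omega_ix_{t-i}^2\le CH^2(1+t)^{-\alpha/2}.
\end{equation}

\begin{lemma}\label{lsign}
Let $\sum_i\omega_i\chi_{-i}^2\le1$, and let each bit be withheld independently with probability $\pi\le1/2$. Then, for all $r\ge2$ and $a>0$,
\begin{gather*}
\Big\|\sup_{j\ge0}(1+j)^\gamma|d_j-\hat d_j|\Big\|_{L^r}\le C(r),\\
\Prob(|d_j-\hat d_j|\le a)\le(1+j)a .
\end{gather*}
\end{lemma}

\begin{proof}
Given everything before $\vartheta_j$ is drawn, $\hat d_j$ has density at most $(1+j)/4$. This proves the second claim.

The errors $d_j^+-\hat d_j^+$ depend on $\chi$ and $\chi'$ only through $\chi+\chi'$. By the Cameron--Martin formula, the law of $\chi+\chi'$ has a density with respect to that of $\chi'$ whose $L^2$ norm is at most $e^{1/2}$. By Cauchy--Schwarz it therefore suffices to prove the first claim, for all $r$, when $\chi=0$.

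In that case the conditioned Gaussian law is the true law of $d^+$ given the field $\mathcal G_j$ generated by the earlier bits, withholdings and $\vartheta_i$. Put $\upsilon_j=(d_j^+-\mu_j)/\varsigma_j$. Lemma~\ref{llc} gives
\begin{equation}\label{lc}
\Prob(|\upsilon_j|>t\mid\mathcal G_j)\le e^{1-t}.
\end{equation}
Let $\iota_j=1$ if bit $j$ is delivered and $\iota_j=0$ otherwise. For the analysis only, define
\[
\bar d_j=\mu_j+\varsigma_j\,\frac{\iota_j}{1-\pi}\,
\frac{I(\vartheta_j<\upsilon_j)-I(\vartheta_j<0)}{g(\vartheta_j)} .
\]
This is $\mathcal G_{j+1}$-measurable, because $I(\vartheta_j<\upsilon_j)$ is bit $j$. Integrating over $\iota_j$ and $\vartheta_j$ shows that $\xi_j=\bar d_j-d_j^+$ has mean zero given $\mathcal G_j$ and $d^+$. Also $|\xi_j|\le\varsigma_j(|\upsilon_j|+8e^{\sqrt{|\upsilon_j|}})$. By \eqref{lc}, $\|\xi_j\|_{L^r}$ is at most $\|\varsigma_j\|_{L^r}$ times a constant that depends only on $r$.

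Take $P$ and $L=\sum_{i\ge1}\ell_iz^i$ from Lemma~\ref{lbeur}, with $|L|_2^2\le\eta$. Then $d^+=Ld^++Pf$, where $f$ is the forcing generated by $\chi'$. Hence
\[
d_j^+-(L\bar d)_j=(Pf)_j-(L\xi)_j .
\]
Since $(L\bar d)_j$ is $\mathcal G_j$-measurable, the conditional variance of $d_j^+$ is at most the conditional second moment of the right side. By \eqref{tail}, $f_j$ is Gaussian with variance at most $C(1+j)^{-\alpha}$. Put $m_j=\|\varsigma_j\|_{L^r}^2$. The inequalities of Jensen, Burkholder and Minkowski give
\[
m_j\le C(r,P)(1+j)^{-\alpha}+C'_r\sum_{i=1}^j\ell_i^2m_{j-i},
\]
where $C'_r$ depends only on $r$.

Choose $\eta=1/(4C'_r)$. By induction $m_j$ is bounded. Since $L\in\mathcal D_{2\alpha}$, the terms with $i>j/2$ then contribute $O(1/(1+j))$. For $i\le j/2$ we have $(1+j)^\alpha\le2(1+j-i)^\alpha$. Therefore
\[
(1+j)^\alpha m_j\le C(r)+\tfrac12\max_{i<j}(1+i)^\alpha m_i,
\]
and so $m_j\le2C(r)(1+j)^{-\alpha}$. By \eqref{lc}, the error $\varsigma_j(\upsilon_j-\vartheta_j)$ has $L^r$ norm $O((1+j)^{-2\gamma})$. Summing $r$th powers proves the claim for $r>1/\gamma$, and hence for all $r$.
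\end{proof}

\begin{lemma}\label{lfore}
Given $\delta_1>0$, if $\varsigma$ and then $\rho$ are small enough, the following holds for any causal commands. If $\hat X_0\le H$, then with probability at least $1-\delta$, for all $n$,
\[
\sum_{k=0}^{n-1}(\hat\psi_k(v_k)-\psi_k(v_k))^2\le\delta_1\sum_{k=0}^{n-1}(1+x_k^2)+K_1(\delta,H),
\]
where $K_1$ is a finite function that depends on the parameters.
\end{lemma}

\begin{proof}
Fix a trajectory and $n$, and let $b'$ be a net point within $\rho$ of $b$. By \eqref{loc} with $t=0$, at nonnegative times
\[
y=Q^{-1}(b'v+W^*),\qquad W^*=(b-b')v+b(\Delta+f).
\]
Lemma~\ref{lred} gives $|v_k|\le|x_k|+C(1+X_k(x))$. By \eqref{tail} and \eqref{old},
\[
\sum_{k=0}^{n-1}(W_k^*)^2\le C\rho^2\sum_{k=0}^{n-1}(1+x_k^2)+CH^2n^{1-\alpha/2}.
\]
Take $P,L$ from Lemma~\ref{lbeur} with $\eta=\delta_1/8$. Let $\mu$ be the law of $(b',W^*+PQW)$ on the first $n$ coordinates, where $W$ has its prior law. The matrix of $PQ=1-L$ is triangular with unit diagonal. Hence the divergence of $\mu$ from the prior is at most
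\[
\log(\text{size of the net})+\frac{n\eta}2+\frac1{2\varsigma^2}\sum_{k=0}^{n-1}(W_k^*)^2 .
\]
Under $\mu$, the expert's output differs from $y_k$ by $(PW)_k$, whose variance is at most $\varsigma^2|P|_2^2$. Since $F$ is uniformly continuous, for small $\varsigma$ the expert's mean loss exceeds $(s_k-\psi_k)^2$ by at most $\eta$ at each step.

For small $\rho$, Lemma~\ref{lew} now bounds the sum of $(s_k-\hat\psi_k)^2-(s_k-\psi_k)^2$ by $\frac12\delta_1\sum(1+x_k^2)$ plus a constant. Each of these terms equals $(\hat\psi_k-\psi_k)^2$ plus a bounded martingale difference. Azuma's inequality completes the proof.
\end{proof}

The next lemma shows that a large output cannot hide on a small set of times.

\begin{lemma}\label{lremez}
There is $\kappa\in(0,\frac14)$ such that, for large $m$, every sequence $x$ that vanishes at negative times, and every $\mathcal S\subset\{1,\dots,m\}$ with $|\mathcal S|\le2\kappa m$,
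\[
\begin{aligned}
|x_j|\le{}&e^{Cm}\Big(\max_{1\le i\le m,\ i\notin\mathcal S}|x_{j-i}|+|(Qx)_j|+X_j(Qx)\Big)\\
&+e^{-cm}X_j(x).
\end{aligned}
\]
\end{lemma}

\begin{proof}
Write $Q=P-E$, where $P$ is a monic polynomial of degree at most $d\ge1$ and $C_0\|E\|_\alpha\le\frac12$, with $C_0$ from Lemma~\ref{lalg}. Put $n=\lfloor m/d\rfloor$, $s=|\mathcal S|$ and
\[
V=\prod_{i\in\mathcal S}\Big(1-\frac zi\frac{\partial}{\partial z}\Big)P^n .
\]
The operator multiplies the coefficient of $z^l$ by $\prod_{i\in\mathcal S}(1-l/i)$. So $V$ is monic, has degree at most $m$, and has zero coefficients on $\mathcal S$.

Take $\kappa<1/(8d)$. Each factor removes at most one power of $P$, and it multiplies the $\ell^1$ norm of the cofactor by at most $|P|_1(1+m/i)$. Hence $V=WP^{n-s}$, where $\deg W\le sd$ and
\[
|W|_1\le|P|_1^s\binom{m+s}{s}.
\]
As $\kappa\to0$, the exponential rate of this bound in $m$ tends to zero. Moreover $\|W\|_\alpha\le(1+m)|W|_1$. So for small $\kappa$,
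\[
\|WE^{n-s}\|_\alpha\le2^{s-n}\|W\|_\alpha\le e^{-2cm}.
\]
The identity $P^l-E^l=Q\sum_{i<l}P^iE^{l-1-i}$ gives $V=WE^{n-s}+W_1Q$, with $\|W_1\|_\alpha\le e^{Cm}$. Also $|V|_1\le e^{Cm}$. Apply both sides of this decomposition to $x$ at time $j$, and use \eqref{cs} and $E(0)=0$.
\end{proof}

\begin{lemma}\label{lmon}
There is $C_1>0$, depending only on $Q$ and $\alpha$, with the following property. Suppose that throughout a round
\[
\sigma\le\sigma_j\le\varphi_j,\quad|(Q\tilde x)_j|\le\varphi_j,\quad\varphi_j=a(1+j)^{-\gamma}+a',
\]
where $a,a'\ge0$ are determined at its start. Put $\Xi=\max\{1,\max_{j<\tau}|\tilde x_j|/\varphi_j\}$. Then, for $r\ge2$ and $m\ge m_0(r,\pi)$, conditionally on the past,
\[
\|\Xi\|_{L^r}\le T^{1/r}e^{C_1m}.
\]
\end{lemma}

\begin{proof}
Call step $j$ \emph{overloaded} if $|x_j^\circ|\ge2\sigma_j$. A probe at such a step fails if its sign is opposite to that of $x_j^\circ$ and the step is not noisy. This has probability at least $1/3$.

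Call a cell \emph{missed} if it has at least $\kappa m$ overloaded steps and is completed without alarm. Each of its first $\lfloor\kappa m/2\rfloor$ overloaded steps gives a failure with conditional probability at least $\pi/3$. Once the probing probability is $1/2$, each of the next $\lfloor\kappa m/2\rfloor$ does so with conditional probability at least $1/6$. Two applications of Chernoff's bound show that a cell is missed with conditional probability at most $2e^{-c\pi m}$.

Let $\Lambda_n$ be the maximum of $|\tilde x_j|/\varphi_j$ over cell $n\ge0$ if that cell is completed without alarm, and zero otherwise. Put $\bar\Lambda_n^2=\sum_{i=1}^ni^{-1-\alpha/2}\Lambda_{n-i}^2$. We have $\varphi_{j-i}\le(1+i)^\gamma\varphi_j$ and $\omega_i(1+i)^{2\gamma}\le Ci^{-1-\alpha/2}$. It follows that
\begin{itemize}
\item $X_j(Q\tilde x)\le C\varphi_j$;
\item $X_{nm}(\tilde x)\le C\varphi_{nm}\bar\Lambda_n$ if cell $n$ is reached;
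\item $X_j(\tilde x)\le C\varphi_j(\Lambda_n+\bar\Lambda_n)$ in a cell $n$ completed without alarm.
\end{itemize}
Since $1/Q$ is analytic in the open disc, the moduli of its first $2m$ coefficients sum to $e^{o(m)}$. Solving for $\tilde x$ from time $nm$ on, we obtain
\begin{equation}\label{grow}
|\tilde x_j|/\varphi_j\le e^{o(m)}(1+\bar\Lambda_n)
\end{equation}
for all $j<\tau$ in cells $n$ and $n+1$.

Suppose that cell $n$ is completed without alarm. If neither it nor its predecessor is missed, we apply Lemma~\ref{lremez}, with $\mathcal S$ the lags of the overloaded steps. At the other steps $|\tilde x_i|\le3\varphi_i$. This gives
\[
\Lambda_n\le e^{Cm}+Ce^{-cm}(\Lambda_n+\bar\Lambda_n).
\]
Otherwise we use \eqref{grow} from the start of cell $\max\{n-1,0\}$. This second case has conditional probability at most $4e^{-c\pi m}$, and $e^{o(m)}e^{-c\pi m/r}\to0$. By Minkowski's inequality, for large $m$,
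\[
\|\Lambda_n\|_{L^r}\le3e^{Cm}+\tfrac12\max_{i<n}\|\Lambda_i\|_{L^r}.
\]
Thus $\|\Lambda_n\|_{L^r}\le6e^{Cm}$ for all $n$. By \eqref{grow}, $\Xi\le e^{m}\max_n(1+\bar\Lambda_n)$, and there are at most $T$ cells.
\end{proof}

\subsection{Proof of Theorem \ref{t3}}

In Steps 1--5 we consider one round, starting at time $t$, and condition on its past. Put
\[
X=X_t(x),\qquad S=\max\{N,X^2/N\}\ge X .
\]
The symbol $o(1)$ refers to $m\to\infty$ with $\sigma,\pi$ fixed, uniformly in the past. Constants $C_*$ may depend on $m,\sigma,\pi$, but not on $\varsigma,\rho$.

\emph{Step 1: A bound for all rounds.}
Every command is at most $C_*N$ in modulus. By Lemma~\ref{lred},
\begin{equation}\label{crude}
|\tilde x_j|+X_{t+j}(x)\le C_*(N+X),\qquad j<\tau .
\end{equation}
So, for small $\rho$, the sequence $(\Delta_{t+j})_{0\le j<\tau}$ and its image under $Q^{-1}$ are bounded by $T^{-4}(N+X)$. By \eqref{loc} and \eqref{tail}, Lemma~\ref{lmon} applies with $a=C(X+\lambda^4N)$. We take $a'=0$ in a recovery round and $a'=2T^7$ in a tracking round. Choose a fixed $r\ge8p$ such that $T^{1/r}\le e^{C_1m}$. Then
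\begin{equation}\label{env}
|\tilde x_j|\le\frac{C\Xi(X+\lambda^4N)}{(1+j)^{\gamma}}+\ell,\qquad\|\Xi\|_{L^{8p}}\le\lambda,
\end{equation}
with $\ell=0$ in a recovery round and $\ell=2\Xi T^7$ in a tracking round.

\emph{Step 2: Recovery rounds.}
We claim that
\begin{equation}\label{rec}
X\le\lambda^3N\quad\Longrightarrow\quad\Prob(\text{alarm})\le C/T .
\end{equation}
Put $M=\lambda^3N$ and $\chi_{-i}=x_{t-i}/M$. Using the same random numbers, consider an ideal run of the predictor in which all delivered bits are correct and the probing probability stays at $\pi$. By Lemma~\ref{lsign} with large $r$ and Markov's inequality, outside an event of probability $C/T$ we have, for all $j<T$,
\[
T^{-3}\le|d_j-\hat d_j|\le\lambda(1+j)^{-\gamma},\qquad|w_{t+j}|\le T^2 .
\]
We show by induction on $j$ that the real run then agrees with the ideal one.

We have $Qa=Q(a+Md)-f$, with $f$ as in \eqref{loc}, and $|a_i+Md_i|\le2\sigma_i$. Since $\sum_i|q_i|(1+i)^\gamma<\infty$, \eqref{tail} shows that the provisional command is at most $C_2\sigma_j$ in modulus for a suitable $C_2$. So it is not clipped. By \eqref{loc} and Step 1,
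\[
|x_j^\circ-M(d_j-\hat d_j)|\le2MT^{-4}.
\]
Since $M>T^6$, the number $bx_j^\circ$ has the sign of $d_j-\hat d_j$ and modulus greater than $T^2+\bar c$. So an unprobed bit is correct. Moreover $|x_j^\circ|\le\sigma_j/2$ and $b\sigma_j/2>T^2+\bar c$, so no probe fails. This proves \eqref{rec}.

\emph{Step 3: Tracking rounds.}
Choose $\delta_0>0$ such that $|F(c-y)-F(c-y^*)|\le\delta_0$ and $|c|,|y^*|\le\bar c$ imply $|y-y^*|\le\eps/5$. A step of a tracking round is a \emph{mistake} if $|\hat\psi_k-\psi_k|>\delta_0$ at the clipped provisional command. Let $\mathcal M$ be the number of mistakes in the round.

The round is \emph{clean} if $\mathcal M=0$ and every cell has fewer than $\kappa m/20$ noisy steps. Let $\varpi$ be the probability that it is not clean. For recovery rounds put $\mathcal M=\varpi=0$. Then
\begin{equation}\label{varpi}
\varpi\le\E\mathcal M+T2^m\beta^{\kappa m/20}.
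\end{equation}

At an unclipped step of a clean round, $|bx_j^\circ-y_{t+j}^*|\le\eps/5$, and hence $|x_j^\circ|\le\sigma/2$. A probe at such a step can fail only if the step is noisy. So a clean round has no alarm unless there is clipping.

Suppose that in a clean round the command is clipped at $T^7$ in step $j$; the other sign is symmetric. Then $\hat\psi_{t+j}(T^7)<\psi_{t+j}^*$. Since there is no mistake, $x_j^\circ\le\sigma/2$. On the other hand, \eqref{loc} gives
\[
|x_j^\circ-T^7|\le C\sigma+C(N+X)(1+j)^{-\gamma}.
\]
For large $m$, both $T^7$ and $|\tilde x_j|$ are therefore at most $C(N+X)(1+j)^{-\gamma}$. Since $N\le T^6$, this forces $X\ge cT^7$. We conclude that a clean round satisfies \eqref{env} with $\ell=2\sigma$, and that it has an alarm only if $X>\lambda^3N$ and $S>T^6$.

\emph{Step 4: A stochastic Lyapunov function.}
Put $Z_k=\nu_k+x_k^2/\nu_k$ for $k\ge0$ and $Z_k=1$ for $k<0$. Let $\bar\omega_i=\sum_{l\ge i}\omega_l\le Ci^{-\alpha}$. For $r\in\{p,2p\}$ define
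\[
\Phi_t^{(r)}=\sum_{i\ge1}\bar\omega_i(Z_{t-i}^r-1)\ge0,\quad
D_r=\sum_{j=0}^{\tau-1}\bar\omega_{\tau-j}Z_{t+j}^r .
\]
Assume that $t\ge t_H$, where $t_H$ is such that the right side of \eqref{old} is at most $1$. By Cauchy--Schwarz, $X^2\le NX_t(Z)+1$. Since $1\le N\le X_t(Z)$, we get $S\le2X_t(Z)$. Using $\bar\omega_i-\bar\omega_{i+\tau}\ge\omega_i$ and Jensen's inequality, we obtain
\begin{equation}\label{drift}
\Phi_{t+\tau}^{(r)}-\Phi_t^{(r)}\le1-(S/2)^r+D_r .
\end{equation}
By \eqref{env} and the definition of $\nu$, we have $Z_{t+j}\le1+2\ell^2+Y(1+j)^{-\gamma}$, where
\[
Y=\Omega N+\frac{C\Xi^2(X+\lambda^4N)^2}{\Omega N}\le C\lambda^8\Xi^2S .
\]
Since $\gamma r\ge2$, it follows that
\[
D_r\le C(1+\ell)^{2r}T^{1-\alpha}+CY^r\tau^{-\alpha}.
\]
We bound $Y^r\tau^{-\alpha}$ in four cases.
\begin{itemize}
\item[(a)] There is no alarm. Then $\tau=T$, and the expectation over this event is at most $C\lambda^{10r}T^{-\alpha}S^r$.
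\item[(b)] There is an alarm and $X>\lambda^3N$. Then $N\le\lambda^{-6}S$ and $X+\lambda^4N\le2\lambda X$. Hence $Y\le(\lambda^{-1}+C\Xi^2\lambda^{-3})S$, and the expectation is at most $C\lambda^{-r}S^r$.
\item[(c)] There is an alarm in a recovery round and $X\le\lambda^3N$. By \eqref{rec} and Cauchy--Schwarz, the expectation is at most $C\lambda^{10r}T^{-1/2}S^r$.
\item[(d)] There is an alarm in a tracking round and $X\le\lambda^3N$. Then the round is not clean, $S\le\lambda^6T^6$, and $Y\le\Xi^2T^7$.
\end{itemize}
By \eqref{par}, cases (a)--(c) contribute $o(1)S^r$. Rounds that are not clean contribute, through $\ell$ and case (d), at most $C\lambda^{2r}T^{14r+1}\sqrt\varpi\le1+T^{30r}\varpi$. In all other rounds $\ell\le2\sigma$. Therefore
\begin{equation}\label{D}
\E D_r\le o(1)(S^r+T)+T^{30r}\varpi .
\end{equation}

\emph{Step 5: The cost of a round.}
Let $\mathcal R$ be the sum of squared tracking errors in the round. By \eqref{env}, $\mathcal R\le C\Xi^2T^3\max\{S,T^6\}^2$. If $S>T^6$, this gives $\E\mathcal R\le o(1)S^p$.

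Now let $S\le T^6$, so that the round is a tracking round. If it is clean, then $\tau=T$. Each unprobed step then costs at most $\eps/25$, and each probed step at most $4\sigma^2/\eps^2$. A cell of a clean round reaches probing probability $1/2$ only if $\pi\kappa m/20$ of its earlier probes fall on noisy steps. Their number is dominated by a binomial $(m,\pi\beta)$ variable, so this has probability $o(1)$. The expected number of probes on the clean event is thus at most $2\pi T$. Applying Cauchy--Schwarz on the complementary event, we find
\[
\E\mathcal R\le\eps T/10+1+T^{30p}\varpi,\qquad T\le\E\tau+T\varpi .
\]
Combine these bounds with \eqref{beta}, \eqref{varpi} and \eqref{D}. In both cases, for large $m$, the variable
\[
U=1-(S/2)^p+D_p+\mathcal R-\eps\tau/4-T^{31p}\mathcal M
\]
satisfies $\E U\le0$. We now fix $m$.

\emph{Step 6: Summation.}
By \eqref{crude}, the rounds that start before $t_H$ contribute to the cost and to $\Phi^{(r)}$ only amounts bounded in terms of $H$. Number the later rounds $1,2,\dots$. By \eqref{drift} and \eqref{D} with $r=2p$,
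\[
\sum_{i\le n}\E S_i^{2p}\le C_*(H)\,n .
\]
Also $|U_i|\le C_*S_i^p$ by \eqref{crude}. So the martingale part of $\sum_{i\le n}U_i$ has variance at most $C_*(H)n$. By Doob's inequality on dyadic blocks, with probability at least $1-\delta/2$,
\[
\sum_{i\le n}U_i\le\eps n/8+K_2(\delta,H)\quad\text{for all }n.
\]
Let $\mathcal R(t)$ and $\mathcal M(t)$ be the total cost and the total number of mistakes in $[0,t)$. Summing \eqref{drift} with $r=p$, we get at the end $t$ of every round
\begin{equation}\label{sum}
\mathcal R(t)\le3\eps t/8+T^{31p}\mathcal M(t)+K_3(\delta,H).
\end{equation}
A mistake is unprobed with conditional probability at least $1/2$, and it then adds more than $\delta_0^2$ to the sum in Lemma~\ref{lfore}. Also $x_k^2\le C(1+(y_k-y_k^*)^2)$. Take $\delta_1$ small and use Azuma's inequality. With probability at least $1-\delta/2$, for all $t$,
\[
T^{31p}\mathcal M(t)\le\tfrac\eps8\,(t+\mathcal R(t))+K_4(\delta,H).
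\]
Together with \eqref{sum}, this gives \eqref{local} at the ends of rounds. Every time is within $T$ of such an end. \hfill$\square$

\subsection{Proof of Theorem \ref{t1}}

Call the test $(l,\xi)$ of stage $i$ \emph{separated} if $|G_l-\xi|\ge1/i$.

\begin{lemma}\label{ltest}
The amplitudes $a\ge i^2$ and a number $H_i$ can be chosen, depending only on $i$ and the hypothesis, so that the following hold conditionally on the past.
\begin{itemize}
\item[1)] If $i|b|\ge\bar c$, the probability that some separated test announces the wrong sign is at most $2^{-i}$.
\item[2)] Suppose that the hypothesis is true, $|b|\in[1/i,i]$ and $\hat X_{t_i'}^2\le4^i/\alpha$. Then the cost of testing and $\hat X_{t_{i+1}}$ are at most $H_i$, and testing succeeds with probability at least $1-2^{-i}$.
\end{itemize}
\end{lemma}

\begin{proof}
1) The output read in a trial is $y^0+\zeta D$, where $y^0$ is determined before the trial and $D=ab(G_l-\xi)$. In a separated test $|D|\ge\bar c$. Suppose that $D\le-\bar c$. Whatever the threshold, the vote is $+1$ with probability at most
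\[
\tfrac12\big(1-F(-y^0)\big)+\tfrac12F(-y^0)=\tfrac12 .
\]
The other sign is symmetric. The choice of $n_i$ gives the claim.

2) Apply \eqref{cross} to $\theta'$ and a pair in $\mathcal U$ with ratio $G$. By \eqref{cs}, the response to the baseline input satisfies $|x_{t_i'+j}|\le C^{j+1}(1+\hat X_{t_i'})$. Also $|G_j|\le C^j$. Here $C$ depends only on the hypothesis. So $|y^0|$ has a bound that depends only on $i$, the hypothesis, and the earlier amplitudes.

Choose the amplitudes successively so large that all trials of separated tests vote correctly with total probability at least $1-2^{-i}$. Testing then succeeds, because $\hat G_l$ can be taken to be the grid point nearest to $G_l$. The same bounds give $H_i$.
\end{proof}

Call stage $i$ \emph{proper} if its hypothesis is true, its design covers a pair with ratio $G$, and $|b|\in[\eps_i,1/\eps_i]\cap[1/i,i]$, where $\eps_i$ is the accuracy of that design.

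In a proper stage $\hat X_{t_i}\le\bar H_i$. Hence, outside an event of conditional probability $O(2^{-i})$, the tracking part obeys \eqref{local} with $\delta=2^{-i}$ and $H=\bar H_i$. It also obeys \eqref{local} with $H=H_{i-1}$ if $\hat X_{t_i}\le H_{i-1}$.

The tracking part lasts more than $2^iT_i$ steps with probability $O(2^{-i})$. Until then, as long as \eqref{local} holds, \eqref{Ti} gives $\sum_{k<t}x_k^2\le C_b2^iT_i$, where $C_b$ depends only on $b$ and $\bar c$. Since
\[
\sum_{t'\le t}\hat X_{t'}^2\le\frac2\alpha\sum_{k<t}x_k^2,
\]
at most $2C_b2^{-i}T_i$ of these times have $\hat X_t^2>4^i/\alpha$. Each of them is chosen as $t_i'$ with conditional probability at most $1/T_i$. So the conditions of Lemma~\ref{ltest}, part 2), hold outside an event of probability $O(2^{-i})$.

By the Borel--Cantelli lemma, almost surely the following hold for all large $i$. No separated test announces a wrong sign. If stage $i$ is proper, then the above instances of \eqref{local} and all conclusions of Lemma~\ref{ltest}, part 2), hold. Fix such a sample path. For large $i$, successful testing then implies that the hypothesized sign is correct and that $|G_l-\hat G_l|\le3/i$ for $1\le l\le i$. In particular, $\mathcal V_i$ contains every pair in $\mathcal U$ with ratio $G$.

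\emph{The hypothesis changes only finitely often.} By the assumptions on $A$ and $B$, there is a true hypothesis whose default has $|b|\in[\eps,1/\eps]$. If it is reached at a late stage, that stage is proper, the hypothesis is kept, and the next stage is proper again. Since it occurs infinitely often in the list, the claim follows.

\emph{The accuracies $\eps_i$ tend to zero.} Let $\mathcal U$ be the final class, and let $\mathcal U_G$ be the set of its pairs with ratio $G$. The sets $\mathcal V_i$ are nonempty for large $i$, and every limit point of a sequence $\theta_i\in\mathcal V_i$ lies in $\mathcal U_G$. By compactness, $\mathcal U_G$ is nonempty, and every open set containing it contains $\mathcal V_i$ for large $i$.

Let $(A_1,B_1)$ and $(A_2,B_2)$ be two pairs with ratio $G$, each without common zeros in the closed disc. By Lemma~\ref{lalg}, $PA_1+P'B_1=1$ for some $P,P'$. Then $W=PA_2+P'B_2$ satisfies $A_2=WA_1$ and $B_2=WB_1$. So $W$ is monic, has no zero in the closed disc, and is invertible.

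Comparing with the true pair, in a space $\mathcal D_{\alpha'}$ containing both, shows that the pairs in $\mathcal U_G$ have outer product. Comparing them with each other shows that a design covering one of them covers all. Thus, for every $\eps$, some listed design of accuracy $\eps$ covers $\mathcal U_G$, and hence covers $\mathcal V_i$ for large $i$. It follows that $\eps_i\to0$ and that all late stages are proper.

\emph{Conclusion.} By \eqref{Ti}, the cost before $t_i$ is at most $2b^2\bar H_i^2+2\bar c^2t_i=o(T_i)$. The cost of stage $i$ is at most $\eps_it_i'+o(T_i)$. Hence, for $t_i'\le n\le t_{i+1}'$,
\[
nJ_n\le o(T_i)+\eps_it_i'+\eps_{i+1}n+K(2^{-i-1},H_i)=o(n),
\]
by \eqref{Ti} and $n\ge T_i$. \hfill$\square$

\subsection{Proof of Theorem \ref{t2}}

To see that (i) implies (ii), apply Theorem~\ref{t3} with nominal pair $(A,B)$, exponent $\min\{\alpha/2,1/2\}$ and small $\eps$.

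Conversely, let $h=h(AB)>0$. Take $c_k=0$ and independent fair references $y_k^*=\pm\bar c$. We show that (ii) fails for some $\eps<\bar c^2$ depending only on $h$, $F$ and $\bar c$.

\emph{Step 1: Reduction to polynomials.}
Let $P$ be $A$ or $B$. For $a>0$, let $P_a$ be a truncation of $P$ within $a$ of it, both in $\mathcal D_\alpha$ and uniformly on the disc. For $|z|=1$,
\[
\begin{aligned}
\frac1{2a}\int_{-a}^a\log|P_a(z)+tz|\,dt&\ge\log\max\{|P_a(z)|,a\}-C\\
&\ge\log|P(z)|-C'.
\end{aligned}
\]
The left side tends to $\log|P(z)|$ almost everywhere as $a\to0$. By Fatou's lemma, there are monic polynomials $P'$ arbitrarily close to $P$ with $h(P')\ge h(P)-h/4$.

By \eqref{jensen} and a further small perturbation, every neighborhood of $(A,B)$ therefore contains a ball $\Theta$ of polynomial pairs of fixed degrees with the following properties. The zeros of the product are simple, stay in disjoint closed discs, and give smooth coordinates on the closure of $\Theta$. Those inside the unit disc are $z_1(\theta),\dots,z_d(\theta)$, and the numbers $\varrho_j=\sup_\Theta|z_j|<1$ satisfy
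\begin{equation}\label{zeros}
\sum_j\log(1/\varrho_j)\ge h/3 .
\end{equation}
Fix any controller, and let $\theta$ be uniform on $\Theta$. It suffices to show that $\mathcal E=\{\limsup_n J_n\le\eps\}$ has probability zero. This also proves the last assertion of the theorem, because almost all non-outer polynomial pairs are covered by countably many such balls, each with its own $h>0$.

On $\mathcal E$, the series $y(z)=\sum_ky_kz^k$ converges in the open disc. Put $\mathcal I=\{j:y(z_j)=0\}$.

\emph{Step 2: Zeros in $\mathcal I$ cause tracking error.}
Fix $\theta$ and one of the finitely many values of $\mathcal I$. Let $V$ be the real Blaschke product with zeros $z_j$, $j\in\mathcal I$, and define $x=V^{-1}y$ as a formal series. Then $y_k=V(0)x_k+\xi_k$, where $\xi_k$ is determined before $y_k^*$ is drawn.

Use the inner product $\langle x,x'\rangle_r=(1-r^2)\sum_kx_kx_k'r^{2k}$ and let $r\uparrow1$. On the event considered, $x(z)$ is analytic in the disc. Since $|V|\to1$ uniformly at the boundary, Parseval's identity gives
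\[
\limsup\langle x,x\rangle_r=\limsup\langle y,y\rangle_r\le(\bar c+\sqrt\eps)^2 .
\]
Hence $\sum_{k<n}\xi_k^2=O(n)$. The martingale strong law gives $\sum_{k<n}\xi_ky_k^*=o(n)$ a.s.\ on this event. Therefore
\[
\bar c(\bar c-\sqrt\eps)\le\liminf\langle y,y^*\rangle_r\le|V(0)|\,\bar c(\bar c+\sqrt\eps).
\]
Since $|V(0)|=\prod_{j\in\mathcal I}|z_j|$, for small $\eps$ this and \eqref{zeros} imply
\begin{equation}\label{rest}
\sum_{j\notin\mathcal I}\log(1/\varrho_j)\ge h/4 .
\end{equation}

\emph{Step 3: The input reveals the other zeros.}
Suppose that $\Prob(\mathcal E)>0$. There are a constant $M$ and a subevent $\mathcal E'$ of positive probability on which $\mathcal I$ is fixed, \eqref{rest} holds, and
\begin{gather*}
|y_k|\le M(1+k)\quad(k\ge0),\qquad J_n\le2\eps\quad(n\ge M),\\
|y(z_j)|\ge1/M\quad(j\notin\mathcal I).
\end{gather*}
These functions $y(z)$ are equicontinuous on compact subsets of the disc. Shrinking $\mathcal E'$, we may assume that $\theta$ lies in a fixed ball $\Theta'\subset\Theta$ so small that $|y|\ge1/(2M)$ on $z_j(\Theta')$ for $j\notin\mathcal I$.

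Write $y^{(n)}(z)=\sum_{k<n}y_kz^k$. Let $\Theta_n$ be the set of pairs in $\Theta'$ whose response to the realized inputs $u_0,\dots,u_{n-1}$ satisfies $|y_k|\le M(1+k)$ for $k<n$, $J_n\le2\eps$, and $|y^{(n)}|\ge1/(4M)$ on $z_j(\Theta')$ for $j\notin\mathcal I$. This set is determined by the controller's data. For all large $n$, $\theta\in\Theta_n$ on $\mathcal E'$.

Let $(A_1,B_1),(A_2,B_2)\in\Theta_n$ have responses $y_1,y_2$. As in \eqref{cross}, the polynomial
\[
A_1B_2\,y_1^{(n)}-A_2B_1\,y_2^{(n)}
\]
is divisible by $z^n$. It has a bounded number of nonzero coefficients, each of size $O(n)$. Evaluate it at the $j$th zero of $A_1B_1$, for $j\notin\mathcal I$. One term vanishes. The other has modulus at least a constant times the distance between the $j$th zeros of the two pairs. So this distance is $O(n\varrho_j^n)$. Since the zeros are coordinates, \eqref{rest} gives
\[
\operatorname{vol}(\Theta_n)\le Cn^de^{-nh/4}.
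\]

\emph{Step 4: The sensor cannot supply this information.}
Let $\Prob_0$ be the law of the controller's data when $s_k$ is replaced by $I(y_k^*+w_k>0)$. This law does not depend on $\theta$, and under it each value of $s_k$ has conditional probability at least some $c_0>0$. The likelihood ratio of the first $n$ observations under $\theta$ is therefore at most
\[
\exp\Big(\frac1{c_0}\sum_{k<n}|F(-y_k)-F(-y_k^*)|\Big).
\]
Since $F$ is bounded and uniformly continuous, for small $\eps$ this is at most $e^{nh/8}$ whenever $J_n\le2\eps$. Hence
\[
\Prob(\mathcal E')\le\Prob(\theta\in\Theta_n)\le e^{nh/8}\,\frac{\E_0\operatorname{vol}(\Theta_n)}{\operatorname{vol}(\Theta)}\to0,
\]
a contradiction. \hfill$\square$

\section{Examples}

\subsubsection*{\bf Case 1}
For $d>0$, the function $(1-z)^d$ is outer and has coefficients $O(i^{-1-d})$. Theorem~\ref{t1} thus applies to $G=(1-z)^d$ for every real $d$, and to its product with any stable minimum-phase rational function. This includes chains of integrators and fractional systems of unknown order.

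\subsubsection*{\bf Case 2}
Let $A=1$ and $B=\exp(1-(1-z)^{-1/2})$. Then $B$ is smooth on the closed disc and outer, with a zero of infinite order at $z=1$. The input that tracks a nonzero constant exactly grows faster than any polynomial. Theorem~\ref{t1} still gives $J_n\to0$.

\subsubsection*{\bf Case 3}
Let $A=1$ and $B=(1-z)^2\exp(-2z/(1-z))$. The derivative of $B$ is bounded, so $B\in\mathcal D_1$. As in Case 2, its only zero in the closed disc is $z=1$. However $h(B)=1$, so property (ii) of Theorem~\ref{t2} fails. In infinite dimensions, the location of poles and zeros does not decide robust trackability.

\section{Concluding remarks}

For scalar linear systems satisfying Assumptions \ref{a1}--\ref{a3}, we have shown that arbitrarily accurate robust tracking with a binary sensor is possible exactly in the outer case. We have also shown that one controller is asymptotically optimal for all coprime outer systems. The construction is an existence proof with very large constants. It remains open whether a practical recursive controller has the same range, whether the coprimeness condition in Theorem~\ref{t1} can be dropped, and how far the decay condition on the coefficients can be weakened.

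\appendix

\begin{lemma}[\cite{shi}]\label{lalg}
For $\alpha>0$, we have $\mathcal D_\alpha\subset\ell^1$ and $\|PP'\|_\alpha\le C_0\|P\|_\alpha\|P'\|_\alpha$, and the maximal ideal space of the complexified algebra is the closed unit disc. Hence an element without zeros in the closed disc is invertible, and two elements $A,B$ without common zeros there satisfy $PA+P'B=1$ for some $P,P'\in\mathcal D_\alpha$.
\end{lemma}

\begin{lemma}[Beurling; see \cite{gar}]\label{lbeur}
If $Q\in H^2$ is outer, its polynomial multiples are dense in $H^2$. Hence, if $Q$ is also real and monic, for every $\eta>0$ there is a real polynomial $P$ such that $PQ=1-L$, with $L(0)=0$ and $|L|_2^2\le\eta$.
\end{lemma}

\begin{lemma}[\cite{lv}]\label{llc}
A linear functional $\xi$ of a Gaussian vector conditioned on a convex set has a log-concave or degenerate law. Consequently, for all $t>0$,
\[
\Prob\big(|\xi-\E\xi|>t\sqrt{\operatorname{Var}\xi}\big)\le e^{1-t}.
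\]
\end{lemma}

\begin{lemma}[\cite{cl}, Section 3.3, with the Gibbs variational formula]\label{lew}
Let experts predict bits $s_k$ by numbers in $[0,1]$, with squared loss. Let the forecast be their mean under the prior reweighted by $\exp(-\frac12\,\text{past loss})$. Then, for every sequence, every horizon, and every probability measure $\mu$ on the experts, the cumulative loss of the forecast is at most the $\mu$-mean of the experts' cumulative losses plus $2\,\mathrm{KL}(\mu\,\|\,\text{prior})$.
\end{lemma}

\end{document}
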